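# LPU: Matching Clairvoyant Model Updates under Concept Drift with a Polylogarithmic Resource Budget

Claude

*Autonomous unpublished manuscript*

## Abstract

The loss of a deployed model can be monitored cheaply, whereas every update consumes resources. We ask how many updates a causal agent needs in order to do almost as well as one that knows the future. For bounded convex losses in $d$ dimensions and arbitrary drift, we give a randomized loss-triggered policy, LPU. Over $T$ rounds, its expected loss is at most $1+\varepsilon$ times that of the best sequence of models with $K$ changes, plus a term logarithmic in $T$. It never makes more than $O((K+1)d\varepsilon^{-2}\log^2T\log^2(2/\varepsilon))$ updates, and each update uses one gradient. For small $\varepsilon$, long horizons, $K\ge1$ and $d\ge1/\varepsilon$, we prove that every policy needs $\Omega(Kd\varepsilon^{-2}\log^2T)$ updates. Against a fixed model the answer is $\Theta(d\varepsilon^{-2}\log T)$, so a single change in the benchmark squares the logarithm. Deterministic triggers and schedules that ignore the loss need a nearly linear number of updates for the same guarantee.

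## 1 Introduction

A model deployed under concept drift must be updated, often on a device that can afford few updates. Piaseczny, Shisher, Wang and Brinton [1] formalized this problem. Their agent sees its own inference loss at every step, pays for each gradient update, and seeks to minimize total loss within a budget. Because the best schedule depends on the future, they replace total loss by a surrogate and derive a greedy threshold policy, RCCDA. Their theorems bound gradient norms and expected budget violation. They leave open how close a causal policy can come to the clairvoyant loss.

**Fundamental Challenges.** A high loss may mean that the model is stale, or that the current data are hard for every model. The loss value alone does not distinguish these cases. The agent also cannot tell whether a more serious drift is still to come, and error-threshold triggers have been observed to spend most of their budget before the drift arrives [3]. Finally, the standard regret bounds for learning with $B$ queries or model changes contain a term of order $T/B$ [4, 7]. This term overwhelms the benchmark when good models exist and the budget is small. These obstacles lead to the question we study:

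***How many updates must a policy that monitors only its own loss be allowed, in order to come within a factor $1+\varepsilon$ of a clairvoyant that makes $K$ updates?***

**Contributions.** We answer this question for convex losses with LPU (Loss-Proportional Updates).

- **Competitive Policy Design:** LPU achieves ratio $1+\varepsilon$ under a hard budget that is linear in $K$ and $d$ and polylogarithmic in $T$. It does not need to know $K$, and it assumes no smoothness, Lipschitz constant or drift bound (Theorem 5.1).
- **Optimal Budget:** We prove a lower bound that matches in $K$, $d$ and $T$. When $d\ge1/\varepsilon$, it also matches in $\varepsilon$, up to a factor $\log^2(1/\varepsilon)$ for $K\ge1$ and up to a constant for $K=0$ (Theorems 5.3 and 5.5).
- **Value of Monitoring and Randomization:** Removing either ingredient raises the required budget from polylogarithmic to nearly linear in $T$ (Proposition 5.6).

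## 2 Related Work

**Budgeted Retraining.** Our information model comes from [1]. Beytur et al. [2] optimize training resources when concept durations follow a given distribution. Dasari [3] compares budgeted triggers empirically. These works do not bound the loss relative to a clairvoyant on arbitrary data.

**Few Queries or Few Switches.** Label-efficient prediction [4] has regret $\tilde O(\sqrt{T\cdot\mathrm{OPT}/B}+T/B)$ with $B$ queries. Importance-weighted updates appear in [5], and Haimovich et al. [6] analyze loss-based sampling for SGD on i.i.d. data. Lazy online optimization [7] limits model changes but observes every loss function. In that setting, Mhaisen and Iosifidis [8] bound regret plus switches by $\tilde O(\sqrt{(K+1)T})$. We limit both gradients and model changes to a polylogarithmic number.

**Small-Loss Bounds.** Paes Leme, Podimata and Schneider [9] obtain small-loss guarantees for nonsmooth convex losses by playing the centroid of a log-concave density. Sakaue [10] gives minimax small-loss regret against a fixed model. These are the closest guarantees to ours. Both take a gradient and may change the model in every round.

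**Techniques.** We borrow several tools:

- centroid play [9] and moment bounds for log-concave exponential weights [11];
- dyadic restarts [12, 13] and the clipping of small weights [14];
- prices that are exponential in the budget spent [15];
- inverse-power potentials [16, 17] and adaptive step sizes [18].

Our lower bound combines Assouad's method with a nested search like that of [19].

## 3 Methodology

### 3.1 System Model

Models lie in a compact convex set $\Theta\subset\mathbb R^d$ with nonempty interior. In round $t=1,\dots,T$, the agent has a model $\theta_t$ deployed, and the inference batch defines a loss function $f_t$ on $\Theta$. The agent incurs and observes the number $\ell_t=f_t(\theta_t)$. It then chooses $\pi(t)\in\{0,1\}$.

If $\pi(t)=0$, it learns nothing more and $\theta_{t+1}=\theta_t$. If $\pi(t)=1$, it receives a subgradient $g_t\in\partial f_t(\theta_t)$ and chooses $\theta_{t+1}$. A policy has *budget* $B$ if $\sum_t\pi(t)\le B$ on every run.

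The environment is *exogenous* if the functions $f_t$ are independent of the agent's behavior. It is *reactive* if $f_t$ may depend on the past and on $\theta_t$.

This is the setting of [1] with a constant update cost and three changes. The gradient is taken on the inference batch, the loss is charged before the update, and the update need not be a step of fixed size.

### 3.2 Problem Formulation

A policy is *$(\varepsilon,K,\alpha)$-competitive* on a class of environments if, for each environment in the class and each fixed sequence $u_1,\dots,u_T\in\Theta$ with at most $K$ changes,

$$
\mathbb E\sum_{t=1}^T f_t(\theta_t)\le(1+\varepsilon)\,\mathbb E\sum_{t=1}^T f_t(u_t)+\alpha. \tag{1}
$$

**Optimality.** In an exogenous environment we may condition on the data. Then (1) compares the agent with $\mathrm{OPT}_K$, the least total loss of a sequence with at most $K$ changes chosen in hindsight. This benchmark is at least as strong as every clairvoyant schedule of $K$ updates, whatever training procedure that schedule uses.

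## 4 Policy Design

**Idea and Overview.** LPU keeps a price $\tau\ge1$ and buys, on average, one update per $\tau$ units of loss. An *update rule* chooses the next model and price. Between updates, the only work is one coin toss per round.

> **Algorithm 1: LPU**
>
> 1. Set $A\leftarrow0$. Obtain $\theta_1$ and $\tau$ from the update rule.
> 2. For $t=1,\dots,T$:
>    - Observe $\ell_t$.
>    - If $A<T^2$ and $\ell_t\ge1/T$, draw $\pi(t)\sim\mathrm{Bernoulli}(\ell_t/\tau)$. Otherwise set $\pi(t)=0$.
>    - If $\pi(t)=1$, set $A\leftarrow A+\tau$ and pass $(\ell_t,g_t)$ to the update rule, which returns $\theta_{t+1}$ and a new $\tau$.

### 4.1 Policy Derivation

**Normalized Losses.** Suppose update $k$ occurs in round $t_k$, while model $\theta^k$ and price $\tau_k$ are in force. Define

$$
\phi_k(u)=\frac{f_{t_k}(u)}{\ell_{t_k}},\qquad
Y_k(u)=\Big(1+\frac{\langle g_{t_k},u-\theta^k\rangle}{\ell_{t_k}}\Big)_+ .
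$$

The agent knows $Y_k$. For convex losses with values in $[0,1]$,

$$
Y_k(\theta^k)=1,\qquad 0\le Y_k\le\phi_k\le T. \tag{2}
$$

The sum $\sum_k\tau_k$ estimates the agent's loss, and $\sum_k\tau_k\phi_k(u_{t_k})$ estimates the benchmark's loss. The update rule must therefore prevent any benchmark from averaging much below $1$ on the functions $\phi_k$.

These functions can be as large as $T$, so a regret bound that scales with their range is useless. We avoid this dependence with a moment inequality: at the centroid of a suitable density, $\mathbb EY_k^2$ is at most a constant times $(\mathbb EY_k)^2$, however steep $Y_k$ is.

**Budget Pacing.** Given a budget $B\ge2$, the default prices are

$$
\tau_k=T^{2(k-1)/(B-1)}. \tag{3}
$$

Since $\tau_B=T^2$, Algorithm 1 stops updating after at most $B$ updates.

### 4.2 Our Algorithm

Fix $\varepsilon\in(0,1]$. Put $\beta=\varepsilon/6$ and $\kappa=2^{15}$. Integrals over $\Theta$ use volume normalized to total mass one.

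**Mixture Rule.** This is the main rule. It uses prices (3) and the parameters

$$
m=1+\lceil\log_2(1/\beta)\rceil,\qquad \eta=\frac{\beta}{\kappa m},\qquad
b=\Big\lceil1+\frac{2d\ln T+\ln(m(T+1))}{\eta}\Big\rceil .
$$

It keeps functions $w_0,\dots,w_{m-1}$ on $\Theta$, initially equal to $1$. Let $W_j=\int w_j$ and $W=\sum_jW_j$, and let $c_j$ be the centroid of $w_j/W_j$. The deployed model is

$$
\theta=\frac{\sum_jv_jc_j}{\sum_jv_j},\qquad v_j=\Big(\frac{W_j}{W}-\kappa\eta\Big)_+ .
$$

At update $k$, every $w_j$ is multiplied by $e^{\eta(1-\beta-Y_k)}$. Afterwards, $w_j$ is reset to $1$ if $2^jb$ divides $k$.

**Barrier Rule.** This rule saves a logarithm when $K=0$ by choosing its own prices. Put $p=2d+1$, $\eta=\beta/\kappa$ and $s_0=p/\eta$. The rule keeps a convex function $S$, initially equal to $s_0$. It deploys the centroid of the density proportional to $S^{-p-1}$, at price $\tau=(\min S)/s_0$. Update $k$ is

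$$
S^+=S+\tau_k(Y_k-1+2\beta),\qquad x_k=(s_0-\min S^+)_+,\qquad S\leftarrow S^++x_k .
$$

**Gradient Rule.** For well-conditioned losses with parameters $\mu\le L$ (Assumption 3 below), ordinary gradient steps suffice. Use prices (3), start from any model with $H=0$, and update by

$$
H\leftarrow H+\mu/\ell_t,\qquad \theta_{t+1}=\mathrm{Proj}_\Theta\big(\theta_t-g_t/(\ell_tH)\big).
$$

Reset $H$ to $0$ after every $b=\lceil L(1+2\ln T)/(\mu\beta)\rceil$ updates.

## 5 Theoretical Analysis

Throughout, $T\ge\max\{2,1/\varepsilon\}$, and $c,C$ denote positive absolute constants. The upper bounds hold for both exogenous and reactive environments. Full proofs are in the appendices.

### 5.1 Competitive Analysis

**Assumption 1 (Convexity).** *Each $f_t$ is convex, continuous and subdifferentiable on $\Theta$.*

**Assumption 2 (Bounded Loss).** *Each $f_t$ takes values in $[0,1]$.*

**Theorem 5.1.** *Under Assumptions 1–2, LPU with the mixture rule has budget $B$. Simultaneously for every $K\ge0$ such that*

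$$
B\ge C\,\frac{(K+1)\,d\,\log^2T\,\log^2(2/\varepsilon)}{\varepsilon^2},
$$

*it is $(\varepsilon,K,\alpha_K)$-competitive, where $\alpha_K=C(K+1)\,d\,\varepsilon^{-1}\log T\log^2(2/\varepsilon)$.*

The proof shows that on every interval $I$ of updates, every model $u$ satisfies $\sum_{k\in I}Y_k(u)\ge(1-2\beta)|I|-(m+1)b$. Summation by parts carries this bound over to the growing prices (3). See Appendix A.

The theorem also covers gradual drift, measured by KL divergence as in [1].

**Corollary 5.2.** *Suppose the batches are drawn independently from distributions $p_t$, and $f_t$ is the batch average of a fixed per-sample loss satisfying Assumptions 1–2. Suppose $\mathrm{KL}(p_t\|p_{t+1})\le\delta(t)$. Put $F_t=\mathbb Ef_t$ and $V=\sum_{t<T}\sqrt{\delta(t)}$. For every $K$ allowed in Theorem 5.1,*

$$
\frac1T\sum_t\mathbb EF_t(\theta_t)\le\frac{1+3\varepsilon}{T}\sum_t\min_\Theta F_t+\frac{16V^2}{\varepsilon(K+1)^2}+\frac{\alpha_K}{T}.
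$$

**Theorem 5.3.** *Under Assumptions 1–2, LPU with the barrier rule has budget $Cd\varepsilon^{-2}\log T$ and is $(\varepsilon,0,Cd\varepsilon^{-1}\log T)$-competitive.*

**Assumption 3 (Conditioning).** *Each $f_t$ is $\mu$-strongly convex, and $\|g_t\|^2\le2L\ell_t$ for some $L\ge\mu$.*

The second condition holds for gradients of functions that are nonnegative and $L$-smooth on $\mathbb R^d$.

**Proposition 5.4.** *Under Assumptions 1–3, Theorem 5.1 holds for the gradient rule with $d\log^2(2/\varepsilon)$ replaced by $L/\mu$, both in the budget and in $\alpha_K$.*

Theorem 5.3 and Proposition 5.4 are proved in Appendix B.

**Discussion.** The horizon enters the budget and the additive term only through logarithms. The guarantee is therefore informative even when the loss is concentrated in rare bursts. The budget holds on every run, and no estimate of future gain is needed.

### 5.2 Budget Lower Bounds

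In this subsection $\Theta=[-1,1]^d$.

**Theorem 5.5.** *Let $d\ge2$, $\varepsilon\le10^{-4}$ and $T\ge((K+1)d/\varepsilon)^{48}$. Suppose a policy with budget $B$ is $(\varepsilon,K,\sqrt T)$-competitive on all exogenous environments satisfying Assumptions 1–2. Then*

$$
B\ge c\,\frac d\varepsilon\,\min\Big\{d,\frac1\varepsilon\Big\}\cdot
\begin{cases}\log T,&K=0,\\ K\log^2T,&K\ge1.\end{cases}
$$

*This holds even if an update reveals all of $f_t$. For reactive environments, the minimum can be replaced by $1/\varepsilon$.*

One logarithm comes from locating a good model through $\log T$ nested resolutions. The other comes from repeating this search over $\log T$ stages of doubling length, any of which may be the last. The benchmark waits at a safe model and spends its changes on the last stage. The agent has to pay in all of them. See Appendix C.

**Proposition 5.6.** *Consider a policy with budget $B$, where $1\le B\le T/2$. Each input below is exogenous, and those in (a) and (b) satisfy Assumptions 1–2.*

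*(a) If the policy sees $\ell_t$ only after deciding to update, then on some input $\mathrm{OPT}_0=0$ and its expected loss is at least $\lfloor T/2B\rfloor/4$.*

*(b) If the policy is deterministic, then on some input its loss is $Q=\frac12T(T+1)^{-1/d}$, while $\mathrm{OPT}_0\le QB/T$.*

*(c) If smooth nonconvex losses in $[0,1]$ are allowed, then on some input $\mathrm{OPT}_0=0$ and its expected loss is at least $T(1-(B+1)2^{-d})$.*

**Discussion.** In the range of Theorem 5.5 with $d\ge1/\varepsilon$, the required budgets are as follows, for any additive term $\alpha$ between $\alpha_K$ and $\sqrt T$.

| Policy class | Benchmark | Required budget |
|---|---|---|
| Deterministic | any $K$ | $\Omega(T)$ |
| Loss-blind | any $K$ | $\Omega(T/\alpha)$ |
| Unrestricted | $K=0$ | $\Theta(d\varepsilon^{-2}\log T)$ |
| Unrestricted | $K\ge1$ | $Kd\varepsilon^{-2}\log^2T$, up to a factor $O(\log^2(1/\varepsilon))$ |

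The second row includes periodic and uniformly random schedules. The first includes threshold policies such as RCCDA with any deterministic estimator, since their batches are not random when each dataset is a single point.

## 6 Conclusion and Limitations

For convex losses, a policy that watches only its own loss can match a clairvoyant to within $1+\varepsilon$. In high dimension, the cost is about $d\varepsilon^{-2}\log^2T$ updates for each update of the clairvoyant, and this cost cannot be avoided.

Two gaps remain: the factor $\log^2(1/\varepsilon)$ for $K\ge1$, and a factor $1/(d\varepsilon)$ for exogenous data when $d<1/\varepsilon$. The loss guarantees hold in expectation, and the constants are not optimized. We count gradients and model changes, not arithmetic. In particular, the mixture and barrier rules use exact integrals over $\Theta$, and we have not analyzed their numerical approximation.

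---

# Appendix

## A Competitive Analysis Proofs

### A.1 From Rounds to Updates

**Lemma A.1.** *Fix $u_1,\dots,u_T$ and $\Gamma\ge0$. Suppose that on every run*

$$
\sum_k\tau_k\big(1-3\beta-\phi_k(u_{t_k})\big)\le\Gamma .
$$

*Then (1) holds with $\alpha=2\Gamma+2$.*

*Proof.* Call round $t$ *live* if $A<T^2$ at its start and $\ell_t\ge1/T$. In a live round, the coin is tossed after $f_t$ and $\tau$ are fixed, and it succeeds with probability $\ell_t/\tau\le1$. Hence

$$
\mathbb E\sum_k\tau_k=\mathbb E\sum_{t\text{ live}}\ell_t,\qquad
\mathbb E\sum_k\tau_k\phi_k(u_{t_k})=\mathbb E\sum_{t\text{ live}}f_t(u_t).
$$

Since $(1-3\beta)^{-1}\le1+\varepsilon\le2$, the expected loss in live rounds is at most $(1+\varepsilon)\mathbb E\sum_tf_t(u_t)+2\Gamma$.

Rounds with $\ell_t<1/T$ contribute at most $1$. The final value of $A$ has expectation at most $T$, so it reaches $T^2$ with probability at most $1/T$. The rounds after that event contribute at most $1$ in expectation. ∎

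**Lemma A.2.** *Suppose a rule uses prices (3) and, for some $\Lambda\ge1$, satisfies*

$$
\sum_{k\in I}\big(1-2\beta-\phi_k(u)\big)\le\Lambda \tag{4}
$$

*for every interval $I$ of updates and every $u\in\Theta$. If $B-1\ge4(K+1)\Lambda\ln T/\beta$, then LPU is $(\varepsilon,K,2(K+1)\Lambda+2)$-competitive.*

*Proof.* Put $\Gamma=(K+1)\Lambda$ and $q=T^{2/(B-1)}$. Then $\ln q\le\beta/(2\Gamma)\le1$, so $q-1\le\beta/\Gamma$.

Consider a run with $n\ge1$ updates, and write $a_k=1-2\beta-\phi_k(u_{t_k})$. Every suffix of the updates splits into at most $K+1$ intervals on which $u_{t_k}$ is constant. Thus $\sum_{k=i}^na_k\le\Gamma$ for every $i$. With $\tau_0=0$,

$$
\sum_{k=1}^n\tau_ka_k=\sum_{i=1}^n(\tau_i-\tau_{i-1})\sum_{k=i}^na_k
\le\Gamma\tau_n=\Gamma\Big(1+(q-1)\sum_{k<n}\tau_k\Big)\le\Gamma+\beta\sum_{k=1}^n\tau_k .
$$

Lemma A.1 now applies. ∎

### A.2 A Moment Inequality

A probability measure $\nu$ is *$(-1/3)$-concave* if

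$$
\nu(\lambda E+(1-\lambda)E')^{-1/3}\le\lambda\,\nu(E)^{-1/3}+(1-\lambda)\,\nu(E')^{-1/3}
$$

for all $\lambda\in(0,1)$ and all Borel sets $E,E'$ of positive measure. By Borell's characterization [20], this holds for every log-concave density. It also holds for a density on $\Theta$ proportional to $S^{-q}$, where $S$ is positive and convex and $q\ge d+3$. These two cases cover the mixture and barrier rules.

**Lemma A.3.** *Let $\nu$ be a $(-1/3)$-concave probability measure on $\Theta$. Let $Y$ be the positive part of an affine function, and let $y$ be its value at the centroid of $\nu$. For every $\eta>0$,*

$$
\mathbb E_\nu\frac{Y}{1+\eta Y}\ge\frac{y}{1+\kappa\eta y}.
$$

*Proof.* We may assume $y>0$. Write $Y=(y+X)_+$, where $X$ is affine and $\mathbb EX=0$. The claim is immediate if $X=0$ almost surely.

Otherwise we use Borell's tail argument [21]. Put $a=27\,\mathbb E|X|$, so that $\nu(|X|>a)\le1/27$. For $t>1$,

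$$
\tfrac2{t+1}\{|X|>ta\}+\tfrac{t-1}{t+1}\{|X|\le a\}\subseteq\{|X|>a\}.
$$

If $\nu(|X|>ta)>0$, concavity gives $3\le\frac2{t+1}\nu(|X|>ta)^{-1/3}+2$. In all cases, therefore, $\nu(|X|>ta)\le8/(t+1)^3$. It follows that

$$
\mathbb EX^2\le a^2\Big(1+\int_1^\infty\frac{16t}{(t+1)^3}\,dt\Big)=7a^2 .
$$

We have $\mathbb EY\ge y$ and $\mathbb EY\ge\mathbb EX_+=\mathbb E|X|/2$. Hence

$$
\mathbb EY^2\le y^2+\mathbb EX^2\le(1+7\cdot54^2)(\mathbb EY)^2\le\kappa(\mathbb EY)^2 .
$$

By Cauchy–Schwarz,

$$
\mathbb E\frac Y{1+\eta Y}\ge\frac{(\mathbb EY)^2}{\mathbb EY+\eta\,\mathbb EY^2}
\ge\frac{\mathbb EY}{1+\kappa\eta\,\mathbb EY}\ge\frac y{1+\kappa\eta y}.\qquad∎
$$

### A.3 Proof of Theorem 5.1

**Step 1: multiplication does not increase $W$.** Fix update $k$. Put $y_j=Y_k(c_j)$ and $Z=\sum_jv_j$. Since $m\kappa\eta=\beta$, we have $1-\beta\le Z\le1$. Convexity of $Y_k$ and (2) give $\sum_jv_jy_j\ge Z$.

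For all $v,y\ge0$,

$$
\frac{(v+\kappa\eta)y}{1+\kappa\eta y}\ge\min\{vy,1\},
$$

because the left side is a weighted average of $vy$ and $1$.

Each $w_j$ is log-concave. Write $\mathbb E_j$ for expectation under $w_j/W_j$. We use $e^{-x}\le1/(1+x)$, Lemma A.3, and the identity $W_j/W=v_j+\kappa\eta$ when $v_j>0$. They give

$$
\sum_j\frac{W_j}W\big(1-\mathbb E_je^{-\eta Y_k}\big)
\ge\eta\sum_j\frac{W_j}W\,\frac{y_j}{1+\kappa\eta y_j}
\ge\eta\sum_j\min\{v_jy_j,1\}\ge\eta Z .
$$

So $W$ is multiplied by at most $e^{\eta(1-\beta)}(1-\eta Z)\le1$. Each reset adds at most $1$ to $W$. Thus $W\le m(T+1)$ at all times.

**Step 2: one lifetime.** Let $I'$ be an interval of updates that begins just after $w_j$ is initialized or reset and has length at most $2^jb$. Fix $u\in\Theta$.

The set $u+T^{-2}(\Theta-u)\subseteq\Theta$ has volume $T^{-2d}$. On this set $Y_k\le Y_k(u)+1/T$, by convexity and (2). Since $|I'|\le T$, just after the last multiplication in $I'$ we have

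$$
m(T+1)\ge W_j\ge T^{-2d}\exp\Big(\eta\sum_{k\in I'}\big(1-\beta-Y_k(u)\big)-\eta\Big).
$$

By the choice of $b$, this gives $\sum_{k\in I'}(1-\beta-Y_k(u))\le b$.

**Step 3: an arbitrary interval $I$.** Discard fewer than $b$ initial indices, so that what remains of $I$ is empty or starts just after a multiple of $b$. Each discarded term $1-\beta-Y_k(u)$ is at most $1$.

Cover the rest greedily. From position $s$, take the largest $j\le m-1$ such that $2^jb$ divides $s$, and cover the next $2^jb$ indices, stopping at the end of $I$. If $j<m-1$, then $s/(2^jb)$ is odd, so the next piece has a larger $j$. There are thus at most $m-1$ pieces with $j<m-1$. Since $2^{m-1}\ge1/\beta$, there are at most $1+\beta|I|/b$ pieces with $j=m-1$.

Step 2 applies to every piece, so

$$
\sum_{k\in I}\big(1-\beta-Y_k(u)\big)\le(m+1)b+\beta|I| .
$$

As $\phi_k\ge Y_k$, condition (4) holds with

$$
\Lambda=(m+1)b=O\big(d\varepsilon^{-1}\log T\log^2(2/\varepsilon)\big).
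$$

Lemma A.2 completes the proof. ∎

### A.4 Proof of Corollary 5.2

The number $\sqrt{F_t(u)}$ is the $L^2$ norm of $\sqrt{p_t}$ times the square root of the per-sample loss. The loss is at most $1$, so the triangle inequality gives

$$
\big|\sqrt{F_t(u)}-\sqrt{F_{t+1}(u)}\big|\le\|\sqrt{p_t}-\sqrt{p_{t+1}}\|_2\le\sqrt{\delta(t)}.
$$

The last step is the standard bound of squared Hellinger distance by KL divergence.

Divide $[0,V]$ into $K+1$ intervals of length $v=V/(K+1)$. Group the rounds according to the interval containing $\sum_{i<t}\sqrt{\delta(i)}$. Within each group, let $u_t$ minimize $F$ at the group's first round. Then $\sqrt{F_t(u_t)}\le\sqrt{\min F_t}+2v$, and therefore

$$
F_t(u_t)\le(1+\varepsilon)\min F_t+4(1+1/\varepsilon)v^2 .
$$

Apply Theorem 5.1, noting that $\mathbb Ef_t(\theta_t)=\mathbb EF_t(\theta_t)$. The result follows from $(1+\varepsilon)^2\le1+3\varepsilon\le4$. ∎

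## B Barrier and Gradient Rules

### B.1 Proof of Theorem 5.3

Let $s=\min S$ and $\Phi=\int S^{-p}$.

**A scaling inequality.** Every positive continuous convex $S$ satisfies

$$
s\int S^{-p-1}\ge\Phi/2. \tag{5}
$$

To see this, shrink $\Theta$ by a factor $\lambda\in(0,1]$ toward a minimizer of $S$. Convexity gives

$$
\Phi\ge\lambda^d\int\big((1-\lambda)s+\lambda S\big)^{-p},
$$

with equality at $\lambda=1$. The derivative of the right side at $\lambda=1$ is therefore nonnegative. That derivative is $d\Phi-p\int(S-s)S^{-p-1}$. Hence $s\int S^{-p-1}\ge(1-d/p)\Phi\ge\Phi/2$.

**The step from $S$ to $S^+$.** Before each update $s\ge s_0$, so $\tau_k=\eta s/p\ge1$. Put $v=Y_k-1+2\beta\ge-1$. Then $S^+\ge s(1-1/s_0)\ge s_0-1>0$. In particular $x_k\le1$.

The map $\lambda\mapsto(1+\lambda\eta v/p)^{-p}$ is convex on $[0,1]$. At $\lambda=1$ it is at most $1/(1+\eta v)$, by Bernoulli's inequality. Taking $\lambda=s/S$ gives

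$$
(S^+)^{-p}\le S^{-p}+sS^{-p-1}\Big(\frac1{1+\eta v}-1\Big). \tag{6}
$$

Let $\nu$ have density proportional to $S^{-p-1}$, and put $D=1-\eta(1-2\beta)\in(0,1]$. Then $1+\eta v=D+\eta Y_k$. Lemma A.3, with $y=1$ and parameter $\eta/D$, gives

$$
\mathbb E_\nu\frac1{1+\eta v}\le\frac1D\Big(1-\frac{\eta}{D+\kappa\eta}\Big)
\le\frac{1-\eta(1-\beta)}D=1-\frac{\eta\beta}D\le1-\eta\beta .
$$

Integrating (6) and using (5), we find that $\Phi$ is multiplied by at most $1-\eta\beta/2$.

**Adding $x_k$.** Add this constant continuously. If $x_k>0$, the minimum stays at most $s_0$ throughout. By (5), the derivative of $\ln\Phi$ is then at most $-p/(2s_0)=-\eta/2$. So $\ln\Phi$ falls by at least $\eta x_k/2$.

**Summing.** Consider the state after $n$ updates, with $A<T^2$ still true. Using $x_k\le1\le\tau_k$ and (2),

$$
\max S\le s_0+2TA\le s_0T^5 .
$$

Initially $\Phi=s_0^{-p}$, and now $\Phi\ge(s_0T^5)^{-p}$. Therefore

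$$
\frac{\eta\beta}2\,n+\frac\eta2\sum_{k\le n}x_k\le5p\ln T .
$$

Every update starts from a state with $A<T^2$. Hence a full run has at most $1+10p\ln T/(\eta\beta)$ updates, and $\sum_kx_k\le1+10p\ln T/\eta$.

Finally, the inequality $S(u)\ge s_0$ at the end of the run reads

$$
\sum_k\tau_k\big(1-2\beta-Y_k(u)\big)\le\sum_kx_k .
$$

Since $\phi_k\ge Y_k$, Lemma A.1 completes the proof. ∎

### B.2 Proof of Proposition 5.4

Number the updates within one block from $1$. Put $h_k=\mu/\ell_{t_k}\in[\mu,\mu T]$ and $H_k=h_1+\dots+h_k$.

The function $\phi_k$ is $h_k$-strongly convex. Its subgradient $g_{t_k}/\ell_{t_k}$ at $\theta^k$ has squared norm at most $2Lh_k/\mu$. Strong convexity and nonexpansiveness of the projection give

$$
1-\phi_k(u)\le\frac{H_{k-1}}2\|\theta^k-u\|^2-\frac{H_k}2\|\theta^{k+1}-u\|^2+\frac L\mu\frac{h_k}{H_k}.
$$

Also $\sum_{k\le n}h_k/H_k\le1+\ln(H_n/H_1)\le1+2\ln T$. So the sum of $1-\phi_k(u)$ over any prefix of a block is at most $\beta b$.

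An interval $I$ consists of fewer than $b$ initial indices, followed by at most $1+|I|/b$ block prefixes. Thus (4) holds with $\Lambda=2b$, and Lemma A.2 applies. ∎

## C Lower Bound Proofs

### C.1 Proof of Theorem 5.5

**Parameters.** Put $n=d-1$, $\gamma=60\varepsilon$ and $K'=\max\{K,1\}$, and set

$$
R=\lfloor\tfrac18\log_4T\rfloor,\qquad a=4^{-R-1},\qquad
N=\Big\lfloor\frac{n\min\{n,1/\gamma\}}{15000\gamma^2}\Big\rfloor,\qquad
M_j=2^j\lceil T^{3/4}\rceil .
$$

Let $J=\lfloor\frac18\log_2T\rfloor$ if $K\ge1$, and $J=1$ if $K=0$. Since $15000\gamma^2<1$, the floor in $N$ loses at most a factor $2$. Put $P=K'RN$. The assumption on $T$ gives

$$
P\sum_{j\le J}M_j\le4PT^{7/8}\le T,\qquad
\sqrt T\le3\varepsilon T^{5/8}\le0.1\,\gamma aPM_1 . \tag{7}
$$

**Construction.** There are $J$ *stages*. Each stage has $K'$ *segments*, each segment has $R$ *levels*, and each level has $N$ *trials*. A trial in stage $j$ repeats one loss function for $M_j$ rounds. *Input $j$* consists of stages $1,\dots,j$, followed by zero losses. By (7), it fits in $T$ rounds.

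For each segment, draw independent uniform vectors $\omega_1,\dots,\omega_R\in\{\pm1\}^n$. Put $c_r=\sum_{r'\le r}4^{-r'}\omega_{r'}$. Write a model as $u=(x,\lambda)\in[-1,1]^n\times[-1,1]$. At level $r$, write $\omega=\omega_r$, denote its coordinates by $\omega(i)$, and define

$$
z(u)=\tfrac12\,4^r(x-\lambda c_{r-1}),\qquad \rho(u)=\max\{1,\|z(u)\|_\infty\},\qquad \hat z(u)=z(u)/\rho(u).
$$

In each trial, draw $(i,\sigma)\in[n]\times\{\pm1\}$ with probability $(1-\gamma\sigma\omega(i))/(2n)$. Independently draw $\zeta$ uniformly from $[1,2]$. The loss is

$$
f(u)=a\big(\zeta\rho(u)+\sigma z_i(u)\big)=a\rho(u)\big(\zeta+\sigma\hat z_i(u)\big).
$$

It is convex because $z$ is linear. Since $\rho\le4^R$, it takes values in $[0,1]$ for every $\zeta\in[1,3]$.

Define the *gain* of $u$ in a round as $f(0)-f(u)$. As $f(0)=a\zeta$, $\rho\ge1$ and $\zeta+\sigma\hat z_i\ge0$, we have

$$
f(0)-f(u)\le-a\sigma\hat z_i(u)\le a . \tag{8}
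$$

The first inequality is an equality when $\rho(u)=1$.

**The benchmark's gain.** On input $j$, the benchmark stays at $0$ before stage $j$. In each segment of stage $j$ it uses that segment's model $(c_R,1)$, and afterwards it does not move. It makes at most $K$ changes. When $K=0$, there is only one stage and one segment, so it is constant.

At level $r$, every coordinate satisfies $\omega(i)z_i(c_R,1)\in[\frac13,\frac23]$. Hence $\rho=1$. Since $\mathbb E[\sigma\mid i,\omega]=-\gamma\omega(i)$, the benchmark's expected total gain is at least

$$
\gamma aPM_j/3. \tag{9}
$$

**Information within a level.** Fix a level in stage $j$, and let $U$ be the number of updates in it. Condition on the policy's random seed and on all earlier levels. Then $c_{r-1}$ is fixed and $\omega$ is uniform.

In a trial, let $\hat z$ correspond to the model deployed in its first round. Until it updates, the policy sees only a fixed multiple of $y=\zeta+\sigma\hat z_i$. Given the earlier observations, it updates during the trial exactly when $y$ lies in some set $E$ that does not depend on $\omega$. In that case we also reveal $(i,\sigma)$, which determines $f$. These observations determine everything the policy does in the level.

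Let $P_\omega$ be the law of the observations, and let $\omega^l$ be $\omega$ with coordinate $l$ flipped. With $h=\mathbf 1_{[1,2]}$, a trial has joint density

$$
p_\omega(i,\sigma,y)=\frac{1-\gamma\sigma\omega(i)}{2n}\,h(y-\sigma\hat z_i).
$$

We bound the $\chi^2$ divergence of one trial's observation under $\omega$ from that under $\omega^l$, summed over $l$.

*For $y\notin E$*, only the marginal $p_\omega(y)$ matters. Put $H_l(y)=h(y-\hat z_l)+h(y+\hat z_l)$. Then

$$
\big(p_\omega(y)-p_{\omega^l}(y)\big)^2\le\frac{\gamma^2}{n^2}H_l(y),\qquad
p_{\omega^l}(y)\ge\frac{1-\gamma}{2n}\sum_{i}H_i(y).
$$

The densities are supported in $[0,3]$. This case therefore contributes at most $6\gamma^2/((1-\gamma)n)\le12\gamma^2/n$.

*For $y\in E$*, the joint densities differ only when $i=l$. There,

$$
\frac{(p_\omega-p_{\omega^l})^2}{p_{\omega^l}}=\frac{4\gamma^2}{1-\gamma^2}\,p_\omega .
$$

This case contributes at most $6\gamma^2\Pr_\omega(y\in E)$.

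The bound $\mathrm{KL}\le\chi^2$ and the chain rule now give

$$
\sum_l\mathrm{KL}(P_\omega\|P_{\omega^l})\le\frac{12\gamma^2N}n+6\gamma^2\,\mathbb E_\omega U . \tag{10}
$$

**The policy's gain.** In any trial, pairing $\omega$ with $\omega^l$ shows that $\mathbb E[\omega(l)\hat z_l]\le\mathbb E\,\mathrm{TV}(P_\omega,P_{\omega^l})$. Apply Pinsker's and Jensen's inequalities to (10), followed by $\sqrt x\le0.01+25x$:

$$
\frac{\mathbb E\langle\omega,\hat z\rangle}n
\le\sqrt{\frac{6\gamma^2N}{n^2}+\frac{3\gamma^2\,\mathbb EU}n}
\le0.02+\frac{75\gamma^2\,\mathbb EU}n .
$$

By (8), the policy's gain in a trial is at most

$$
aM_j\big(-\sigma\hat z_i+2\cdot\mathbf 1\{\text{it updates in the trial}\}\big).
$$

Also $\mathbb E[-\sigma\hat z_i]=\gamma\,\mathbb E\langle\omega,\hat z\rangle/n$. Since $75\gamma^3N/n\le1$, the expected gain in the level is at most $aM_j(0.02\gamma N+3\,\mathbb EU)$.

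Let $U_j$ be the number of updates in stage $j$. By causality, its law is the same on every input that contains stage $j$. Summing over levels and stages, the policy's expected gain $G_j$ on input $j$ satisfies

$$
G_j\le aM_j\Big(0.04\gamma P+3\sum_{j'\le j}2^{j'-j}\,\mathbb EU_{j'}\Big). \tag{11}
$$

**Combining the stages.** On input $j$, the model $0$ has total loss at most $3aP\sum_{j'\le j}M_{j'}\le6aPM_j$. Apply (1) to each realization of the environment's randomness and average. By (7) and (9),

$$
G_j\ge\frac{\gamma aPM_j}3-6\varepsilon aPM_j-\sqrt T\ge0.13\,\gamma aPM_j .
$$

Together with (11), this gives $\sum_{j'\le j}2^{j'-j}\mathbb EU_{j'}\ge0.03\gamma P$ for every $j\le J$. Summing over $j$,

$$
B\ge\sum_{j\le J}\mathbb EU_j\ge0.015\,\gamma N\,K'RJ .
$$

This is the claimed bound for exogenous environments.

**Reactive environments.** Set $\zeta=2-\sigma\hat z_i\in[1,3]$, using the model deployed in the trial's first round. Then $y=2$ always, so the first term of (10) disappears. We may therefore take $N=\lfloor n/(15000\gamma^3)\rfloor$. All other steps are unchanged. ∎

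### C.2 Proof of Proposition 5.6

**(a)** Take $2B$ disjoint windows of length $h=\lfloor T/2B\rfloor$. Choose a window and a sign $\sigma$ uniformly at random. Let $f_t(u)=(1+\sigma\langle e_1,u\rangle)/2$ in that window and $f_t=0$ elsewhere. Then $\mathrm{OPT}_0=0$.

For a fixed seed, the policy updates in at most $B$ windows on the all-zero input. With probability at least $1/2$, the chosen window is not among them. In that case the run is unchanged, and its loss averages $h/2$ over $\sigma$. Hence some window and sign give expected loss at least $h/4$.

**(b)** Put $r=(T+1)^{-1/d}$ and run the policy on $f_t\equiv r/2$. The $\ell_\infty$ balls of radius $r$ around $\theta_1,\dots,\theta_T$ cover at most a fraction $T/(T+1)$ of the cube. Choose $u^*$ outside all of them. In each round without an update, replace the loss by

$$
f_t(u)=\frac r2\cdot\frac{\|u-u^*\|_\infty}{\|\theta_t-u^*\|_\infty}\in[0,1].
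$$

The policy's observations do not change, so its loss is $rT/2$. The loss of $u^*$ is at most $rB/2$.

**(c)** Let $\psi:\mathbb R^d\to[0,1]$ be smooth, with $\psi(0)=1$ and support in the open Euclidean ball of radius $1/2$. Draw $v$ uniformly from $\{\pm\frac12\}^d$, and set $f_t(u)=1-\psi(u-v)$ for all $t$. Then $\mathrm{OPT}_0=0$.

The $2^d$ possible supports are disjoint. For a fixed seed, the policy deploys at most $B+1$ models on the input $f_t\equiv1$. With probability at least $1-(B+1)2^{-d}$, all of them miss the chosen support. The run is then unchanged, and the loss is $T$. ∎
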